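# A SHORT CONVERGENCE PROOF FOR A PROJECTION ALGORITHM BASED ON MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of S. Y. Cho's strong convergence theorem for a monotone equilibrium problem and finitely many monotone inclusions with a common solution in a Hilbert space. As the original proof tacitly requires, the relaxation parameters are bounded away from zero, and the weights are convex coefficients none of which tends to zero. The argument rests on one inequality and uses no weak convergence. It also admits the endpoint step size $2\nu$ for a $\nu$-inverse-strongly monotone mapping.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Equilibrium problem; Monotone operator; Shrinking projection method; Zero point.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. If a set $K\subset H$ has a unique point nearest to $x$, that point is written $P_Kx$. This is always the case when $K$ is nonempty, closed and convex, and then

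$$\|w-P_Kx\|^2\le\|w-x\|^2-\|P_Kx-x\|^2,\quad\forall w\in K. \tag{1}$$

The equilibrium problem for a bifunction $B:C\times C\to\mathbb R$, which goes back to Fan [6] and to Blum and Oettli [2], asks for a point of

$$Sol(B):=\{x\in C: B(x,\lambda)\ge0,\ \forall\lambda\in C\}.$$

The zero-point problem for a mapping $A:C\to H$ and a set-valued operator $M$ asks for a point of

$$(A+M)^{-1}(0):=\{x\in C:-Ax\in Mx\}.$$

Cho [4] combined the two problems and considered the set

$$\Phi:=Sol(B)\cap\bigcap_{m=1}^N(A_m+B_m)^{-1}(0), \tag{2}$$

where each $A_m$ is inverse-strongly monotone and each $B_m$ is maximal monotone. Theorem 3.1 of [4] states that, when $\Phi\neq\emptyset$, a version of the shrinking projection method of Takahashi, Takeuchi and Kubota [10] converges in norm to $P_\Phi x_1$. Each iteration takes an equilibrium step from $x_n$ to $y_n$ and forward-backward steps from $y_n$ to points $t_{n,m}$. It then forms an average $z_n$ of $x_n$ and the $t_{n,m}$. The proof in [4] quotes two lemmas on resolvents and estimates $y_n-x_n$, $A_my_n-A_mp$ (for $p\in\Phi$) and $t_{n,m}-y_n$ in turn. It then identifies a weak cluster point and upgrades weak convergence to strong convergence.

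Several shortcuts are known for related algorithms. Strong convergence can be proved before the limit is identified, either by Mosco convergence, as in Kimura and Takahashi [7], or by a Cauchy argument; see, e.g., Bauschke, Chen and Wang [1]. Residuals of averages and compositions can be bounded once the factors are known to be strongly quasi-nonexpansive; see Cegielski, Reich and Zalas [3]. Closest to the present proof are those of Eslamian [5] and Uba [11], which combine resolvent lemmas with the Cauchy argument and a uniform convexity inequality for the average. We borrow the last two ideas, as well as the use of a separate subsequence for each operator, which appears in [11].

Our simplification is to derive a single inequality, (5) below, directly from the definitions. It compares $t_{n,m}$ with $z_n$, whose convergence is automatic, rather than with $y_n$. It shows at once that no solution is cut off and that the auxiliary points approach the limit of $\{x_n\}$. No estimate of $A_my_n-A_mp$ is needed, and the forward-backward mappings need not be strongly quasi-nonexpansive. The proof also dispenses with weak convergence, firm nonexpansiveness, the description of solutions as fixed points, and the closedness and convexity of $\Phi$. As a by-product it covers the step size $2\nu_m$, at which the estimate of $A_my_n-A_mp$ in [4] gives no information.

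Two points in the statement of [4, Theorem 3.1] require care. First, it lists no conditions on the weights and does not say that the lower bound $a$ of the relaxation parameters is positive. Its proof uses $a>0$ and convex weights that stay away from zero, and Remark 3.3 shows that the assertion is false without conditions of this kind. Our assumptions are slightly weaker than those used there. Second, the equilibrium step is printed with test points in the shrinking set $C_n$, whereas the proof treats it as the resolvent of $B$, with test points in $C$. We prove both versions. The printed one follows from the same inequality by a short concavity argument that we have not seen elsewhere.

Section 2 contains the definitions and two elementary lemmas. Section 3 contains the two versions of the theorem and their corollaries.

## 2. Preliminaries

Given $\nu>0$, a mapping $A:C\to H$ is $\nu$-inverse-strongly monotone if

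$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

By the Cauchy–Schwarz inequality, such a mapping is $1/\nu$-Lipschitz.

An operator $M:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is maximal monotone if, in addition, it has no proper monotone extension. Its graph is then norm closed, because the closure of a monotone graph is monotone. For $\mu>0$, the resolvent $Res^M_\mu=(I+\mu M)^{-1}$ sends $u$ to the point $t$ with $u-t\in\mu Mt$.

The bifunction $B$ is subject to the usual conditions. For all $x,y,z\in C$:

(R1) $B(x,x)=0$;

(R2) $B(x,y)+B(y,x)\le0$;

(R3) $\limsup_{c\downarrow0}B(cz+(1-c)x,y)\le B(x,y)$;

(R4) $B(x,\cdot)$ is convex and lower semicontinuous.

It is classical that the steps of the algorithm can be carried out. The resolvent of a maximal monotone operator is single-valued and defined on all of $H$ [8]. Under (R1)–(R4), for $x\in H$ and $\eta>0$ there is $y\in C$ with $\langle\lambda-y,y-x\rangle+\eta B(y,\lambda)\ge0$ for all $\lambda\in C$ [2]. These existence results play no other role, since the proofs apply to any sequence satisfying the recursion.

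The next two facts are standard.

**Lemma 2.1.** *If $z=\sum_i\theta_iu_i$ is a finite convex combination in $H$ and $p\in H$, then*

$$\|z-p\|^2=\sum_i\theta_i\big(\|u_i-p\|^2-\|u_i-z\|^2\big).$$

*Proof.* Expand $\|(u_i-z)+(z-p)\|^2$ and use $\sum_i\theta_i(u_i-z)=0$. □

**Lemma 2.2.** *Let $A:C\to H$ be $\nu$-inverse-strongly monotone, let $M$ be maximal monotone, and let $0<\mu\le2\nu$. If $p\in(A+M)^{-1}(0)$, $y\in C$ and $t=Res^M_\mu(y-\mu Ay)$, then $\|t-p\|\le\|y-p\|$.*

*Proof.* Since $y-\mu Ay-t\in\mu Mt$ and $-\mu Ap\in\mu Mp$, monotonicity gives $\|t-p\|^2\le\langle y-p-\mu(Ay-Ap),t-p\rangle$. Hence

$$\|t-p\|^2\le\|y-p-\mu(Ay-Ap)\|^2\le\|y-p\|^2-\mu(2\nu-\mu)\|Ay-Ap\|^2\le\|y-p\|^2.\qquad\square$$

## 3. Main results

**Theorem 3.1.** *Let $B:C\times C\to\mathbb R$ satisfy (R1)–(R4). For $1\le m\le N$, let $B_m:H\to2^H$ be maximal monotone and let $A_m:C\to H$ be $\nu_m$-inverse-strongly monotone. Suppose that the set $\Phi$ in (2) is nonempty. Let $x_1\in H$, $C_1=H$ and, for $n\ge1$,*

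$$\begin{cases}
y_n\in C,\quad\langle\lambda-y_n,y_n-x_n\rangle+\eta_nB(y_n,\lambda)\ge0,\quad\forall\lambda\in C,\\
z_n=\alpha_n\sum_{m=1}^N\varphi_{n,m}Res^{B_m}_{\mu_{n,m}}(I-\mu_{n,m}A_m)y_n+(1-\alpha_n)x_n,\\
C_{n+1}=\{w\in C_n:\|z_n-w\|\le\|x_n-w\|\},\\
x_{n+1}=P_{C_{n+1}}x_1,
\end{cases}\tag{3}$$

*where, for some constants $a$ and $d$ and all $n$ and $m$,*

(i) $0<a\le\alpha_n<1$;

(ii) $\eta_n>0$ *and* $\liminf_{n\to\infty}\eta_n>0$;

(iii) $0<d\le\mu_{n,m}\le2\nu_m$;

(iv) $\varphi_{n,m}\ge0$, $\sum_{m=1}^N\varphi_{n,m}=1$ *and* $\limsup_{n\to\infty}\varphi_{n,m}>0$.

*Then $\{x_n\}$ converges in norm to $P_\Phi x_1$.*

*Proof.* Put $t_{n,m}=Res^{B_m}_{\mu_{n,m}}(I-\mu_{n,m}A_m)y_n$ and

$$F_n(\lambda)=\langle\lambda-y_n,y_n-x_n\rangle+\eta_nB(y_n,\lambda),\qquad G_n(w)=\|x_n-w\|^2-\|z_n-w\|^2.$$

The function $G_n$ is continuous and affine, and $C_{n+1}=\{w\in C_n:G_n(w)\ge0\}$. So every $C_n$ is closed and convex.

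*Step 1. The inequality.* Let $p\in\Phi$. By (R2), $B(y_n,p)\le-B(p,y_n)\le0$, so $F_n(p)\le\langle p-y_n,y_n-x_n\rangle$. Lemma 2.2 and the expansion of $\|(x_n-y_n)+(y_n-p)\|^2$ now give

$$\|t_{n,m}-p\|^2\le\|y_n-p\|^2\le\|x_n-p\|^2-\|x_n-y_n\|^2-2F_n(p). \tag{4}$$

Apply Lemma 2.1 to $z_n$, as a convex combination of $x_n$ and the $t_{n,m}$, and insert (4). The result is

$$G_n(p)\ge(1-\alpha_n)\|x_n-z_n\|^2+\alpha_n\Big(2F_n(p)+\|x_n-y_n\|^2+\sum_{m=1}^N\varphi_{n,m}\|t_{n,m}-z_n\|^2\Big). \tag{5}$$

Since $F_n(p)\ge0$, every term on the right is nonnegative. By induction, $\Phi\subset C_n$ for all $n$. In particular, the projections in (3) exist.

*Step 2. Convergence.* Since $x_n=P_{C_n}x_1$, (1) reads

$$\|w-x_n\|^2\le\|w-x_1\|^2-\|x_n-x_1\|^2,\quad\forall w\in C_n. \tag{6}$$

Taking $w=p$ shows that $\{\|x_n-x_1\|\}$ is bounded. Taking $w=x_k$ with $k\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Let $x^*=\lim x_n$.

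As $\|z_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$, we also have $z_n\to x^*$. Thus $G_n(w)\to0$ for every $w\in H$. By (5) and (i),

$$y_n\to x^*\in C,\qquad\varphi_{n,m}\|t_{n,m}-z_n\|^2\to0\quad(1\le m\le N). \tag{7}$$

*Step 3. The limit.* Fix $m$. By (iv) and (7), $t_{n,m}\to x^*$ along a subsequence. Along it, by (iii) and the continuity of $A_m$,

$$B_mt_{n,m}\ni\frac{y_n-t_{n,m}}{\mu_{n,m}}-A_my_n\to-A_mx^*.$$

The graph of $B_m$ is closed, so $x^*\in(A_m+B_m)^{-1}(0)$.

For $\lambda\in C$, (R2) and $F_n(\lambda)\ge0$ give $B(\lambda,y_n)\le\eta_n^{-1}\langle\lambda-y_n,y_n-x_n\rangle$. The right side tends to $0$ by (ii) and (7), so (R4) yields

$$B(\lambda,x^*)\le0,\quad\forall\lambda\in C. \tag{8}$$

We now apply Minty's classical argument. For $\lambda\in C$ and $0<c<1$, put $\lambda_c=c\lambda+(1-c)x^*$. By (R1), (R4) and (8),

$$0=B(\lambda_c,\lambda_c)\le cB(\lambda_c,\lambda)+(1-c)B(\lambda_c,x^*)\le cB(\lambda_c,\lambda).$$

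Dividing by $c$ and using (R3) gives $B(x^*,\lambda)\ge0$. Hence $x^*\in\Phi$.

Finally, letting $n\to\infty$ in (6) gives $\|x^*-x_1\|^2+\|p-x^*\|^2\le\|p-x_1\|^2$ for all $p\in\Phi$. So $x^*$ is the unique point of $\Phi$ nearest to $x_1$. □

We turn to the equilibrium step as printed in [4], where the test points range over $C_n$. Since $B$ is defined on $C\times C$, both $y_n$ and the test points must also lie in $C$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $y_n\in C$ is required to satisfy the first line of (3) only for $\lambda\in C\cap C_n$. Then $\{x_n\}$ still converges in norm to $P_\Phi x_1$.*

*Proof.* The derivation of (5) did not use the sign of $F_n$. If $\Phi\subset C_n$, then $F_n(p)\ge0$ for $p\in\Phi$, and (5) gives $\Phi\subset C_{n+1}$. So the preceding proof is unchanged except for the derivation of (8).

Fix $p\in\Phi$ and suppose that $B(\lambda,x^*)>0$ for some $\lambda\in C$. The function $G_n-2\alpha_nF_n$ is concave on $C$, and it is nonnegative at $p$ by (5). By (R2), its value at $\lambda$ is at least

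$$G_n(\lambda)-2\alpha_n\langle\lambda-y_n,y_n-x_n\rangle+2\alpha_n\eta_nB(\lambda,y_n).$$

The first two terms tend to $0$, and the third has a positive lower limit by (i), (ii) and (R4). Hence there are $\delta>0$ and $k$ such that this value is at least $\delta$ for all $n\ge k$.

By (5) and $\alpha_n<1$, for each $n$ either $G_n(p)>0$, or $z_n=x_n$ and $G_n\equiv0$. So $p$ is an interior point of $C_k$, and $w=(1-c)p+c\lambda$ lies in $C\cap C_k$ for some $c\in(0,1)$. Concavity gives

$$G_n(w)\ge2\alpha_nF_n(w)+c\delta,\quad\forall n\ge k.$$

If $n\ge k$ and $w\in C_n$, then $F_n(w)\ge0$, so $G_n(w)\ge c\delta$ and $w\in C_{n+1}$. By induction, $G_n(w)\ge c\delta$ for all $n\ge k$. This contradicts $G_n(w)\to0$ and proves (8). □

**Remark 3.3.** The conditions left unstated in [4] cannot simply be omitted. Let $H=C=\mathbb R$, $B\equiv0$, $A_m=0$ and $x_1=\eta_n=\mu_{n,m}=\nu_m=1$. Then $y_n=x_n$ in both versions of the algorithm.

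Take $N=2$, $B_1=I$ and $B_2=0$, so that $\Phi=\{0\}$. For convex weights and $\alpha_n\in(0,1)$,

$$z_n=\big(1-\tfrac12\alpha_n\varphi_{n,1}\big)x_n,\qquad x_{n+1}=\tfrac12(x_n+z_n)=\big(1-\tfrac14\alpha_n\varphi_{n,1}\big)x_n.$$

If $\alpha_n=2^{-n}$ or $\varphi_{n,1}=2^{-n}$, the limit is positive and so lies outside $\Phi$. The normalization of the weights matters too: $N=1$, $B_1=0$, $\varphi_{n,1}=2$ and $\alpha_n=\frac12$ give $x_{n+1}=\frac54x_n\to\infty$.

The two special cases considered in [4] follow in the usual way. The subdifferential $\partial I_C$ of the indicator function of $C$ is maximal monotone [9]. Its resolvent is $P_C$, and $(A+\partial I_C)^{-1}(0)$ is the solution set

$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}$$

of the variational inequality. The choice $B_m=\partial I_C$ gives the first case.

**Corollary 3.4.** *Let $B$, the $A_m$ and the control sequences be as in Theorem 3.1, and suppose that $\Phi:=Sol(B)\cap\bigcap_{m=1}^NVI(C,A_m)$ is nonempty. Let $\{x_n\}$ be generated by (3), with $P_C$ in place of each $Res^{B_m}_{\mu_{n,m}}$ and with test points in either $C$ or $C\cap C_n$. Then $\{x_n\}$ converges in norm to $P_\Phi x_1$.*

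When $B\equiv0$, the first line of (3) says that $y_n=P_Cx_n$, which gives the second case.

**Corollary 3.5.** *Let the $A_m$ and $B_m$ be as in Theorem 3.1, let (i), (iii) and (iv) hold, and suppose that $\Phi:=\bigcap_{m=1}^N(A_m+B_m)^{-1}(0)$ is nonempty. Let $\{x_n\}$ be generated by (3), with its first line replaced by $y_n=P_Cx_n$. Then $\{x_n\}$ converges in norm to $P_\Phi x_1$.*

## References

[1] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, J. Nonlinear Convex Anal. 15 (2014), 129-135.

[2] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994), 123-145.

[3] A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, arXiv:1710.00534.

[4] S.Y. Cho, On the convergence of an optimization algorithm based on nonlinear operators, East Asian Math. J. 36 (2020), 571-581.

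[5] M. Eslamian, Shrinking projection method for a sequence of relatively quasi-nonexpansive multivalued mappings and equilibrium problem in Banach spaces, arXiv:1208.3725.

[6] K. Fan, A minimax inequality and applications, in: O. Shisha (ed.), Inequalities III, Academic Press, New York, 1972, 103-113.

[7] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356-363.

[8] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[9] R.T. Rockafellar, On the maximal monotonicity of subdifferential mappings, Pacific J. Math. 33 (1970), 209-216.

[10] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276-286.

[11] M.O. Uba, A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints, arXiv:2606.00575.
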